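\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mK}{\mathcal{K}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Accelerated Frank-Wolfe Algorithms: Simultaneously Near-Optimal Gradient and Linear Optimization Complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}

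\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex $\beta$-smooth function, to accuracy $\epsilon$, over a compact convex set in $\reals^n$ of diameter $D$ that is given by a linear optimization oracle (LOO). Let $Q=\beta D^2/\epsilon$. In the range $\sqrt Q\ll n\ll Q$, known methods attain either the optimal $O(\sqrt Q)$ gradient calls or a number of LOO calls nearly linear in $n$. We show that both can be attained together, on every convex set. A deterministic method makes $O(\min\{\sqrt Q,n\log Q\})$ gradient calls and $O(\min\{Q,n\log^2Q\})$ LOO calls, and each count matches the standard lower bound for its oracle up to logarithmic factors. Moreover, $n$ can be replaced by an effective dimension of the near-optimal part of the set. Given an upper bound $k$ on it, $O(\sqrt Q)$ gradient calls and $O(k\log^3Q)$ LOO calls suffice; without such a bound the gradient count grows by a logarithmic factor. Under a complementarity condition with dimension $r$ and measure $\delta$, the effective dimension is $O(1+r+\beta D/\delta)$ for polytopes and $O(r^2+\beta/\delta)$ for the spectrahedron and the unit nuclear norm ball. The results concern oracle calls only: auxiliary problems are solved exactly, and gradients may be queried outside the feasible set.
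\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}\label{eq:prob}
\min_{x\in\mK}f(x),
\end{align}
in which $\mK\subset\reals^n$ is compact and convex with diameter at most $D$, and $f:\reals^n\to\reals$ is convex with a $\beta$-Lipschitz gradient. As in the Frank-Wolfe (FW) method \cite{FW56,Jaggi13}, the set is accessed through a linear optimization oracle (LOO) and the objective through a first-order (FO) oracle. The goal is a feasible point with error at most $\epsilon$. We write $Q:=\beta D^2/\epsilon$ and assume $Q\geq2$.

Each oracle is well understood on its own. Even if $\mK$ is a known ball, a deterministic method needs $\Omega(\min\{n,\sqrt Q\})$ FO calls \cite{NY83}. Even if $f$ is a known quadratic, a method that outputs a convex combination of its starting point and the LOO answers needs $\Omega(\min\{n,Q\})$ LOO calls \cite{Jaggi13,Lan13}. Conditional gradient sliding (CGS) \cite{LZ16} makes $O(\sqrt Q)$ FO calls and $O(Q)$ LOO calls, and so meets both bounds when $n\geq Q$. Cutting-plane methods make $O(n\log Q)$ calls to each oracle, and so nearly meet both when $n\leq\sqrt Q$. Between these regimes, sliding wastes LOO calls and cutting planes waste gradients.

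The usual way to accelerate an FW method is to run an accelerated projected gradient method and to approximate each of its $\sqrt Q$ projections with the LOO. Garber \cite{Garber25} showed how this approach can exploit structure. On a polytope, his method keeps the optimal FO count and makes about $n\sqrt Q$ LOO calls, times a geometric constant, by using linearly convergent FW variants \cite{GH16,LJ15} for the projections. Under a complementarity condition with dimension $r$ and measure $\delta$, he proved that the projection problems eventually inherit the sparsity of the solution. This replaces $n$ by $r$, after a burn-in of at most about $(\beta D/\delta)^2$ calls. For matrix domains he obtained $O(\sqrt Q)$ decompositions of rank $r$. All these bounds are products of the number of projections and the cost of one projection. The question left is whether acceleration really has to pay for every projection.

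We prove that it does not. The factor $\sqrt Q$ can be removed from the LOO count while the FO count stays optimal.
\begin{itemize}
\item On every compact convex set, $O(\sqrt Q)$ FO calls and $O(n\log^2Q)$ LOO calls suffice. Hence the two lower bounds above can be met simultaneously in every dimension, up to logarithmic factors (Theorem \ref{thm:main}). An analogous upper bound holds in other norms (Theorem \ref{thm:norms}).
\item The dimension can be replaced by an effective dimension $k_\epsilon\leq\min\{n,\lceil Q\rceil\}$ of the instance. The FO count stays $O(\sqrt Q)$ if a bound on $k_\epsilon$ is supplied, and grows by a logarithmic factor otherwise (Theorem \ref{thm:local}). Under the complementarity conditions of \cite{Garber25}, the LOO count becomes polylogarithmic in $1/\epsilon$ and involves no geometric constant of the set (Corollary \ref{cor:comp}).
\item For methods that output convex combinations of oracle answers, $\Omega(k_\epsilon)$ LOO calls are already needed for a single projection onto some simplex inside $\mK$ (Theorem \ref{thm:lower}). In this sense a whole accelerated run costs, up to logarithms, one projection.
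\end{itemize}
Table \ref{table:res} summarizes the bounds. For example, if $n=Q^{3/4}$ one previously had to choose between the pairs of counts $(Q^{1/2},Q)$ and $(Q^{3/4},Q^{3/4})$. We obtain $(Q^{1/2},Q^{3/4})$, up to logarithms in the second entry.

Our method does not compute projections onto $\mK$. It runs an accelerated sliding scheme over a ball, against a sequence of affine functions that act as Lagrange multipliers. The multipliers solve a regularized inscribed-ellipsoid program built from the LOO answers found so far. An answer that violates the current multiplier lowers the value of this program by a fixed amount. That value is also a summand of the potential function of the accelerated scheme, so the number of violations is bounded over the entire run. This accounting requires far more steps than we can afford to check with the LOO. We therefore check only the running sum of the multipliers, and use bisection and a rollback when a check fails.

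Several ingredients have clear origins. The primal scheme is a variant of Lan's gradient sliding \cite{Lan16}. Relaxing feasibility by a quadratic penalty appears in the projection-free method of \cite{TJNO20}, and storing LOO answers for reuse appears in lazy FW methods \cite{BPZ17,LPZZ17}. Our potential is a regularized form of the one in the method of inscribed ellipsoids \cite{TKE88}. Related log-determinant and dimension-adaptive cutting-plane methods are given in \cite{Vaidya96,AllDim26,Gladin26}. Halbey, Welzel and Pokutta \cite{HWP26} recently obtained $\tilde O(n)$ FO calls and $\tilde O(n^2)$ LOO calls for Lipschitz objectives, using only feasible queries. Acceleration on polytopes after an initial phase, for strongly convex objectives, is studied in \cite{DCP20}. To our knowledge, no earlier method combines $O(\sqrt Q)$ FO calls with $\tilde O(n)$ LOO calls in the intermediate range.

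Our bounds count oracle calls only. The auxiliary problems are solved exactly, the constants are large, and we make no claim of practical efficiency. As in \cite{Garber25}, gradients may be queried outside $\mK$. The FO bound is optimal in the worst case, and we do not claim that it is optimal for each instance.

Section \ref{sec:prel} defines the effective dimension. Section \ref{sec:slide} presents the sliding scheme and two key lemmas. Section \ref{sec:alg} gives the algorithm and the bounds in terms of $n$, and Section \ref{sec:comp} gives the bounds in terms of the effective dimension.

\begin{table}[t]\renewcommand{\arraystretch}{1.5}
\centering\footnotesize
\begin{tabular}{|l|l|c|c|}
\hline
Algorithm & Setting & \#FO calls & \#LOO calls\\ \hline
Frank-Wolfe \cite{Jaggi13} & any set & $Q$ & $Q$\\ \hline
CGS \cite{LZ16} & any set & $\sqrt Q$ & $Q$\\ \hline
Cutting planes (Lemma \ref{lem:centroid}) & any set & $n\log Q$ & $n\log Q$\\ \hline
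Garber \cite{Garber25} & polytope & $\sqrt Q$ & $\mu^2D^2n\sqrt Q\log Q$\\ \hline
Garber \cite{Garber25} & polytope, $(r,\delta)$ & $\sqrt Q$ & $\big((\beta D/\delta)^2+\mu_\mF^2D_\mF^2r\sqrt Q\big)\log Q$\\ \hline
Theorem \ref{thm:main} & any set & $\sqrt Q$ & $n\log^2Q$\\ \hline
Corollary \ref{cor:comp} & polytope, $(r,\delta)$ & $\sqrt Q$ & $(r+\beta D/\delta)\log^3Q$\\ \hline
Corollary \ref{cor:comp} & matrices, $(r,\delta)$ & $\sqrt Q$ & $(r^2+\beta/\delta)\log^3Q$\\ \hline
\end{tabular}
\caption{Oracle counts, without universal constants and edge cases. The label $(r,\delta)$ means that Definition \ref{def:comp} holds. The quantities $\mu,\mu_\mF,D_\mF$ are the geometric constants of \cite{Garber25}, whose bounds can also be capped at $Q\log Q$. In the last two rows $r$ and $\delta$ are known; otherwise the FO count has an extra logarithmic factor.}\label{table:res}
\end{table}

\section{Notation and Preliminaries}\label{sec:prel}
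\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), $\ball$ is its unit ball, and $\Pi_\ball$ is the projection onto $\ball$. We use $\log$ for base $2$ and $\ln$ for base $e$. Given $g$, the LOO returns a minimizer of $\ip{g}{\cdot}$ over $\mK$. Algorithms are given $\beta,D,\epsilon$ and one point of $\mK$.

Let $\mX^*$ be the optimal set and $f^*$ the optimal value. The gradient takes a single value $g^*$ on $\mX^*$. The affine function $\Delta(x):=\ip{g^*}{x-x^*}$ does not depend on the choice of $x^*\in\mX^*$, and it is nonnegative on $\mK$. We use the standard inequality \cite[Theorem 2.1.5]{Nesterov18}
\begin{align}\label{eq:coco}
\|\nabla f(z)-g^*\|^2\leq2\beta\big(f(z)-f^*-\Delta(z)\big)\qquad\forall z\in\reals^n.
\end{align}

For $z\in\reals^n$ let $\hat z=(z,1)\in\reals^{n+1}$. We identify $y=(g,s)\in\reals^{n+1}$ with the affine function $y(z):=\ip{y}{\hat z}=\ip gz+s$. We call $y$ \emph{valid} if $y(v)\geq0$ for all $v\in\mK$. One LOO call decides validity, and if $y$ is not valid it returns $v\in\mK$ with $y(v)<0$.

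\subsection{Complementarity conditions and effective dimension}
The following conditions are those of \cite{Garber25}. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order.
\begin{definition}[complementarity]\label{def:comp}
Complementarity with dimension $r$ and measure $\delta>0$ means one of the following.
\begin{itemize}
\item $\mK$ is a polytope with an $r$-dimensional face $\mF\supseteq\mX^*$, and every vertex $v\notin\mF$ satisfies $\Delta(v)\geq\delta\|v-x^*\|$ for some $x^*\in\mX^*$.
\item $\mK$ is the spectrahedron of $d\times d$ positive semidefinite matrices of unit trace, and $\lambda_{d-r}(g^*)-\lambda_d(g^*)\geq\delta$.
\item $\mK$ is the unit nuclear norm ball, and $\sigma_1(g^*)-\sigma_{r+1}(g^*)\geq\delta$.
\end{itemize}
\end{definition}

We work with a weaker notion that is defined for every instance.
\begin{definition}[effective dimension]\label{def:dim}
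For $H>0$ consider the cap $\mC_H:=\{v\in\mK:\Delta(v)\leq H\}$. Let $k(H)$ be the least integer $k\geq1$ for which some affine subspace $\mL$, of dimension at most $k$ and meeting $\mX^*$, satisfies
\[
\dist(v,\mL)^2\leq kH/\beta\qquad\forall v\in\mC_H.
\]
The effective dimension at accuracy $\epsilon$ is $k_\epsilon:=\max_{H\geq\epsilon}k(H)$.
\end{definition}

\begin{lemma}\label{lem:comp}
We always have $k_\epsilon\leq\min\{n,\lceil Q\rceil\}$. Under Definition \ref{def:comp}, for every $\epsilon$, we have $k_\epsilon\leq\max\{r,\lceil\beta D/\delta\rceil\}$ for polytopes and $k_\epsilon\leq\max\{r^2,\lceil2\beta/\delta\rceil\}$ for the two matrix domains.
\end{lemma}
The proof is in Appendix \ref{app:comp}.

\section{A Sliding Scheme and Two Key Lemmas}\label{sec:slide}
In the analysis we rescale so that $\beta=D=1$, and hence $\epsilon=1/Q$. This does not change the effective dimension. We also translate the starting point to the origin, so that $0\in\mK\subseteq\ball$.

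The scheme below produces points $z_1,\dots,z_N\in\ball$ and, after each $z_i$, receives an arbitrary vector $g_i$. The steps are grouped into $T$ blocks, and each block uses one gradient of $f$.

\begin{definition}[sliding scheme]\label{def:slide}
Fix integers $T,m\geq1$. Block $t\in\{1,\dots,T\}$ has $tm$ steps, so $N=mT(T+1)/2$. Put $a_t=tm/N$, $A_t=a_1+\dots+a_t$, $A_0=0$, $\lambda=8/T^2$ and $c_0=\bar z_0=0$. Block $t$ first queries the gradient at
\[
p_t=(A_{t-1}\bar z_{t-1}+a_tc_{t-1})/A_t.
\]
Number its steps $j=1,\dots,M$, where $M=tm$, and let $\Xi_0=0$ and $w_j=\frac\lambda2(1+j/M)$. Step $j$ outputs $z_j$, receives $g_j$, and updates $\Xi_j$ by
\[
z_j=\Pi_\ball\big[c_{t-1}-\Xi_{j-1}/w_j\big],\qquad G_j=\nabla f(p_t)-g_j,\qquad\Xi_j=\Xi_{j-1}+G_j/N.
\]
At the end of the block, $c_t=\Pi_\ball[c_{t-1}-\Xi_M/\lambda]$, and $\bar z_t$ is the average of all points output in blocks $1,\dots,t$.
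\end{definition}

From now on steps are numbered $1,\dots,N$ across blocks. The next guarantee is proved in Appendix \ref{app:slide}, by the technique of \cite{Lan16}.
\begin{theorem}\label{thm:slide}
For every sequence $g_1,\dots,g_N$ and every $u\in\ball$,
\[
f(\bar z_T)-f(u)\leq\frac1N\sum_{i=1}^N\ip{g_i}{z_i-u}+\frac{4\|u\|^2}{T^2}+\frac{\max_i\|G_i\|^2}{4m}.
\]
\end{theorem}

We now describe where the vectors $g_i$ come from. Fix an integer $k\geq1$ and numbers $H,\eta$ with
\begin{align}\label{eq:input}
f(0)-f^*\leq H\leq1,\qquad0<\eta\leq H/8.
\end{align}
Here $H$ bounds the current error, and $\eta$ is proportional to the target error. Set
\begin{align}\label{eq:param}
\rho=\frac H\eta,\qquad\Lambda=2\ln\frac3\eta,\qquad\theta=\frac\eta{k\Lambda},\qquad\tau=\sqrt{\rho\theta},\qquad y_0=(\nabla f(0),0).
\end{align}
Note that $\rho\geq8$ and $\tau\leq\sqrt{H/k}\leq1$. For a symmetric matrix $B\succ0$ of order $n+1$, let
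\[
\mR(B)=\tfrac12\big(\trace B^2-\ln\det B^2-(n+1)\big).
\]
This function is convex and nonnegative, and $\mR(I)=0$.

\begin{definition}[multiplier program]\label{def:W}
For a finite set $P\subseteq\mK$ and $S\in\reals^{n+1}$, let
\begin{align*}
W_P(S):=\max_{y,\;B\succ0}\quad&-\ip yS-\frac1{2\rho}\|y-y_0\|^2-\theta\,\mR(B)\\
\text{subject to}\quad&y(v)\geq\tau\|B\hat v\|\quad\forall v\in P.
\end{align*}
The optimal $y$ is denoted by $y_P(S)$.
\end{definition}
The constraints say that every member of the ellipsoid with center $y$ and shape $\tau B$ is nonnegative on $P$. The program is feasible, and its objective is strictly concave and coercive, so it has a unique solution. Solving it requires no oracle calls.

\begin{lemma}\label{lem:basic}
The function $W_P$ is convex with $\rho$-Lipschitz gradient $-y_P(S)$, and $W_P(0)\leq0$. For fixed $S$, the values $W_P(S)$ are bounded below uniformly in $P$. If $\|S\|\leq\sqrt2$, then $\|y_P(S)-y_0\|\leq3+\sqrt2\rho$.
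\end{lemma}
\begin{proof}
After maximizing over $B$, the function $W_P(S)$ is the conjugate, at $-S$, of a closed $\rho^{-1}$-strongly convex function of $y$. This gives the first claim, and $W_P(0)\leq0$ holds because $\mR\geq0$.

Let $y'(\cdot)=\Delta(\cdot)+\sqrt2$. The pair $(y',I)$ is feasible for every $P$, which gives the uniform lower bound. Comparing with this pair at $S=0$ gives $\|y_P(0)-y_0\|\leq\|y'-y_0\|$. The right side is below $3$, since $\|g^*-\nabla f(0)\|\leq1$ and $0\leq\Delta(0)\leq H\leq1$. The last claim now follows from the Lipschitz property.
\end{proof}

\subsection{Two key lemmas: progress and recovery}
The first lemma shows that a point which violates the multiplier lowers $W$ by a fixed amount, whatever the dimension.

\begin{lemma}\label{lem:cut}
If $y=y_P(S)$ and $v\in\mK$ satisfies $y(v)\leq0$, then $W_{P\cup\{v\}}(S)\leq W_P(S)-\theta/9$.
\end{lemma}
\begin{proof}
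Write $\Sigma=B^2$ and $\|\xi\|_\Sigma^2=\xi^\top\Sigma\xi$. The program minimizes
\[
\Psi(y,\Sigma)=\frac{\ip yS}\theta+\frac{\|y-y_0\|^2}{2\tau^2}+\frac12\big(\trace\Sigma-\ln\det\Sigma-(n+1)\big)
\]
subject to $y(w)\geq\tau\|\hat w\|_\Sigma$ for $w\in P$, and $W_P(S)$ is $-\theta$ times the minimum. Let $(y,\Sigma)$ and $(y',\Sigma')$ be the solutions for $P$ and $P\cup\{v\}$, with values $\Psi$ and $\Psi'$.

Diagonalize the two forms simultaneously: $\Sigma=MM^\top$ and $\Sigma'=MC^2M^\top$, with $C\succ0$ diagonal. The matrix $G=MCM^\top$ satisfies
\[
\det G=\sqrt{\det\Sigma\det\Sigma'},\qquad G\preceq\tfrac12(\Sigma+\Sigma'),\qquad\|\xi\|_G^2\leq\|\xi\|_\Sigma\|\xi\|_{\Sigma'}\quad\forall\xi.
\]
Put $\bar y=(y+y')/2$ and $u=(y'-y)/(2\tau)$, and consider
\[
\Sigma_1=G+uu^\top,\qquad\Sigma_2=\tfrac14(\Sigma+\Sigma')+\tfrac12G.
\]
Both pairs $(\bar y,\Sigma_j)$ are feasible for $P$. Indeed, for $w\in P$ we have $\bar y(w)\geq0$, and
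\begin{align*}
\bar y(w)^2&=y(w)y'(w)+\tau^2\ip u{\hat w}^2\geq\tau^2\|\hat w\|_{\Sigma_1}^2,\\
\bar y(w)^2&\geq\tfrac14\tau^2\big(\|\hat w\|_\Sigma+\|\hat w\|_{\Sigma'}\big)^2\geq\tau^2\|\hat w\|_{\Sigma_2}^2.
\end{align*}
We have $\trace\Sigma_j\leq\frac12\trace(\Sigma+\Sigma')+\|u\|^2$. Also, $\|\bar y-y_0\|^2$ is the average of $\|y-y_0\|^2$ and $\|y'-y_0\|^2$ minus $\tau^2\|u\|^2$. The terms in $\|u\|^2$ cancel, so
\[
\Psi\leq\Psi(\bar y,\Sigma_j)\leq\frac{\Psi+\Psi'}2-\frac12\ln\frac{\det\Sigma_j}{\det G}.
\]
Since $\Sigma_j\succeq G$, the ratio of determinants is at least $\|\hat v\|_{\Sigma_j}^2/\|\hat v\|_G^2$.

Let $\zeta=\|\hat v\|_{\Sigma'}/\|\hat v\|_\Sigma$. From $y(v)\leq0$ and $y'(v)\geq\tau\|\hat v\|_{\Sigma'}$ we get $\ip u{\hat v}\geq\frac12\|\hat v\|_{\Sigma'}$. The ratio is therefore at least $1+\zeta/4$ for $j=1$, and at least $\frac12+\frac14(\zeta+1/\zeta)$ for $j=2$. The first bound is at least $9/8$ when $\zeta\geq1/2$, and the second is at least $9/8$ when $\zeta\leq1/2$. Thus $\Psi'-\Psi\geq\ln(9/8)>1/9$.
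\end{proof}

The second lemma bounds $W$ from below and converts a possibly infeasible point into a feasible one. It is the only place where the geometry of the instance enters, through the following condition: some affine subspace $\mL$ of dimension at most $k$ satisfies
\begin{align}\label{eq:cond}
2\sqrt{H/k}\;\dist(v,\mL)\leq\Delta(v)+\eta\qquad\forall v\in\mK.
\end{align}
For $k=n$ this holds with $\mL=\reals^n$. Given $z\in\reals^n$ and a finite set $P\subseteq\mK$ containing $0$, let $x^+$ and $q$ be the minimizer and the minimum value of
\begin{align}\label{eq:recover}
\min_{x\in\conv P}\;\ip{\nabla f(z)}{x-z}+\tfrac12\|x-z\|^2.
\end{align}
Put $U=f(z)+q$. By smoothness, $U\geq f(x^+)\geq f^*$.

\begin{lemma}\label{lem:recover}
Under Condition \eqref{eq:cond}, we have $f(z)+W_P(\hat z)\geq\frac12(U+f^*)-9\eta$.
\end{lemma}
\begin{proof}
We build a feasible pair from two affine functions.

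The first is $y^c(\cdot)=\Delta(\cdot)+2\eta$, with coordinates $(g^*,s^c)$. Let $L$ be the linear span of $\{\hat x:x\in\mL\}$, which has dimension at most $k+1$. Let $B$ act as $(\eta/3)I$ on $L$ and as $I$ on $L^\perp$. For $v\in\mK$ we have $\|\hat v\|\leq\sqrt2$ and $\dist(\hat v,L)\leq\dist(v,\mL)$. Hence \eqref{eq:cond} gives
\begin{align}\label{eq:yc}
2\tau\|B\hat v\|\leq\tfrac{2\sqrt2}3\eta+2\tau\dist(v,\mL)\leq y^c(v).
\end{align}
Moreover, $\theta\mR(B)\leq\theta(k+1)\ln(3/\eta)\leq\eta$. Since $0\leq s^c\leq2H$, inequality \eqref{eq:coco} at the origin gives $\|y^c-y_0\|^2\leq2H+4H^2\leq6H$.

The second is $y^+(\cdot)=\ip{g^+}{\cdot-x^+}$, where $g^+=\nabla f(z)+x^+-z$, with coordinates $(g^+,s^+)$. It is nonnegative on $P$ by the optimality of $x^+$. Define
\[
\Gamma=f(z)-f^*-\Delta(z)+\tfrac12\|x^+-z\|^2\geq0.
\]
By \eqref{eq:coco}, $\|g^+-g^*\|^2\leq4\Gamma$. Using $0\in P$ and $\|x^+\|\leq1$,
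\[
0\leq s^+=\Delta(0)-\Delta(x^+)+\ip{g^*-g^+}{x^+}\leq s^c+\|g^+-g^*\|.
\]
Thus $|s^+-s^c|^2\leq4H+4\Gamma$, and so $\|y^+-y^c\|^2\leq4H+8\Gamma$.

Now let $y=(y^c+y^+)/2$. By \eqref{eq:yc}, the pair $(y,B)$ is feasible for $P$. Also
\[
\|y-y_0\|^2\leq2\|y^c-y_0\|^2+\tfrac12\|y^+-y^c\|^2\leq14H+4\Gamma.
\]
Consequently, $W_P(\hat z)\geq-y(z)-8\eta-2\Gamma/\rho$. Finally,
\[
f(z)-y^+(z)=U+\tfrac12\|x^+-z\|^2,\qquad f(z)-y^c(z)=f(z)-\Delta(z)-2\eta.
\]
Averaging gives $f(z)-y(z)=\frac12(U+f^*+\Gamma)-\eta$. The lemma follows because $2/\rho\leq1/2$.
\end{proof}

\section{LOO-based Algorithm for Arbitrary Convex Sets}\label{sec:alg}
Algorithm \ref{alg:main} feeds the sliding scheme with the linear parts of the multipliers. To apply Theorem \ref{thm:slide} at an optimal point, only the \emph{sum} of the multipliers has to be valid. The algorithm therefore runs several blocks with $P$ frozen and then tests the sum. We call one pass through the while-loop a \emph{round}, and we call steps $1,\dots,i$ \emph{committed}.

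\begin{algorithm}[t]
\caption{Sliding with delayed verification}\label{alg:main}
\begin{algorithmic}[1]
\STATE input: $H,\eta$ as in \eqref{eq:input}, integer $k\geq1$, and $R\in(0,1]$ with $\dist(0,\mX^*)\leq R$
\STATE set $\rho,\Lambda,\theta,\tau,y_0$ by \eqref{eq:param}
\STATE $T\gets\lceil2R/\sqrt\eta\rceil$, \ $m\gets\lceil\rho^2/\eta\rceil$, \ $J\gets\lfloor108k\Lambda\rfloor+1$, \ $b\gets\lceil T/J\rceil$
\STATE $P\gets\{0\}$, \ $i\gets0$, \ $\nu\gets0$, \ $S_0\gets0$, \ $Y_0\gets0$
\WHILE{$i<N$}
\STATE let $t$ be the block of step $i+1$, and $i'$ the last step of block $\min\{t+b-1,T\}$
\FOR{$j=i+1,\dots,i'$}
\STATE get $z_j$ from the sliding scheme, set $y_j=(g_j,s_j)\gets y_P(S_{j-1})$, and send $g_j$
\STATE $S_j\gets S_{j-1}+\hat z_j/N$, \ $Y_j\gets Y_{j-1}+y_j$
\ENDFOR
\IF{$Y_{i'}$ is valid}
\STATE $i\gets i'$
\ELSE
\STATE find by bisection $j\in\{i+1,\dots,i'\}$ such that $Y_{j-1}$ is valid and $Y_j$ is not
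\STATE let $v$ be the LOO answer with $Y_j(v)<0$, and discard steps $j,\dots,i'$
\STATE $i\gets j-1$, \ $P\gets P\cup\{v\}$, \ $\nu\gets\nu+1$; \ if $\nu=J$, return ``failure''
\ENDIF
\ENDWHILE
\STATE $z\gets\bar z_T$; compute $x^+$ and $q$ by \eqref{eq:recover}
\STATE if $q-W_P(\hat z)\leq21\eta$, return $x^+$; otherwise return ``failure''
\end{algorithmic}
\end{algorithm}

The sum $Y_i$ is valid at the start of every round. The bisection keeps a valid left endpoint and an invalid right endpoint, so it needs no monotonicity.

\begin{theorem}\label{thm:run}
Algorithm \ref{alg:main} makes at most $2T+1$ FO calls and $O(k\log^2(1/\eta))$ LOO calls. If it returns a point, that point is feasible and $f(x^+)-f^*\leq24\eta$. If Condition \eqref{eq:cond} holds, it does return a point.
\end{theorem}
\begin{proof}
\emph{Oracle counts.} At most $J$ rounds fail their test. Each successful round, except possibly the last, advances the current block by $b$. So there are at most $\lceil T/b\rceil\leq J$ successful rounds. A successful round makes one LOO call, and a failed round makes at most $1+\lceil\log N\rceil$. Since $N\leq mT^2=O(\eta^{-4})$, the total is $O(J\log(1/\eta))=O(k\log^2(1/\eta))$.

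The point $p_t$ depends only on blocks before $t$. After a rollback we therefore keep the gradient of the block that contains step $j$, and discard at most $b-1$ gradients of later blocks. The loop thus makes at most $T+J(b-1)\leq2T$ FO calls. These include $\nabla f(0)$, as $p_1=0$. One more call is needed for \eqref{eq:recover}.

\emph{The potential.} Consider the run without the stopping rule $\nu=J$. In a failed round,
\[
y_j(v)=Y_j(v)-Y_{j-1}(v)<0,\qquad y_j=y_P(S_{j-1}).
\]
By Lemma \ref{lem:cut}, inserting $v$ lowers $W_P$ by at least $\theta/9$ at $S_{j-1}$, which is the last committed value of $S$. By Lemma \ref{lem:basic} this can happen only finitely often at each index, so the loop ends.

Each committed step $j$, with the set $P$ used to compute it, satisfies
\[
W_P(S_j)\leq W_P(S_{j-1})-\frac{y_j(z_j)}N+\frac\rho{N^2},
\]
by Lemma \ref{lem:basic} and $\|\hat z_j\|^2\leq2$. Sum these inequalities and the decreases due to insertions, in the order in which they are committed. Since $S_N=\hat z$ and $\rho/N\leq\eta$, the final set $P$ satisfies
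\begin{align}\label{eq:dual}
W_P(\hat z)+\frac{\theta\nu}9\leq-\frac1N\sum_{j=1}^Ny_j(z_j)+\eta.
\end{align}

The committed steps form a run of the sliding scheme. We have $\|S_j\|\leq\sqrt2$ and $p_t\in\ball$, so Lemma \ref{lem:basic} gives $\|G_j\|\leq4+\sqrt2\rho\leq2\rho$. Apply Theorem \ref{thm:slide} with an optimal point $u=x^*$ of norm at most $R$. By the choice of $T$ and $m$,
\begin{align}\label{eq:primal}
f(z)-f^*\leq\frac1N\sum_{j=1}^Ny_j(z_j)-\frac{Y_N(x^*)}N+2\eta.
\end{align}
The sum $Y_N$ is valid, so $Y_N(x^*)\geq0$. Adding \eqref{eq:dual} and \eqref{eq:primal} gives
\begin{align}\label{eq:potential}
f(z)+W_P(\hat z)+\frac{\theta\nu}9\leq f^*+3\eta.
\end{align}

\emph{Conclusions.} If the final test is passed, then $x^+\in\conv P\subseteq\mK$, and \eqref{eq:potential} gives
\[
f(x^+)\leq f(z)+q\leq f(z)+W_P(\hat z)+21\eta\leq f^*+24\eta.
\]
Suppose now that \eqref{eq:cond} holds. Lemma \ref{lem:recover} and \eqref{eq:potential} give
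\[
\tfrac12(U-f^*)+\theta\nu/9\leq12\eta.
\]
Hence $\nu\leq108k\Lambda<J$, so the stopping rule is never triggered. By Lemma \ref{lem:recover} again,
\[
q-W_P(\hat z)=U-f(z)-W_P(\hat z)\leq\tfrac12(U-f^*)+9\eta\leq21\eta,
\]
so the final test is passed.
\end{proof}

Our first main result follows.
\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, for every instance of Problem \eqref{eq:prob}, returns $x\in\mK$ with $f(x)-f^*\leq\epsilon$ using
\[
O\big(\min\{\sqrt Q,\;n\log Q\}\big)\ \text{FO calls}\qquad\text{and}\qquad O\big(\min\{Q,\;n\log^2Q\}\big)\ \text{LOO calls}.
\]
The output is a convex combination of the given point and the LOO answers.
\end{theorem}
\begin{proof}
If $n\log Q\leq\sqrt Q$, use Lemma \ref{lem:centroid} in Appendix \ref{app:centroid}. Otherwise the required FO bound is $O(\sqrt Q)$. If also $n\log^2Q\geq Q$, use CGS, which makes $O(\sqrt Q)$ FO calls and $O(Q)$ LOO calls \cite{LZ16}.

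In the remaining case, let $x$ be the given point and let $x_0$ be the LOO answer for $\nabla f(x)$. By smoothness and convexity, $f(x_0)-f^*\leq1/2$ in normalized units. Run Algorithm \ref{alg:main} from $x_0$ with $H=R=1$, $\eta=\epsilon/24$ and $k=n$. Condition \eqref{eq:cond} holds with $\mL=\reals^n$, and $T=O(\sqrt Q)$. Theorem \ref{thm:run} completes the proof.
\end{proof}

The number of steps per block enters the LOO count only through a logarithm. This lets the sliding scheme use a different geometry from the multiplier program. The proof of the next result is in Appendix \ref{app:slide}.
\begin{theorem}\label{thm:norms}
Let $f$ be convex and $\beta$-smooth on $\reals^n$ with respect to a known norm $|\cdot|$. Let $X\supseteq\mK$ be a known compact convex set. Let $\omega$ be a known differentiable function that is $1$-strongly convex on $X$ for this norm, with Bregman divergence at most $\Omega$ on $X\times X$. If $\beta\Omega/\epsilon\geq2$, an $\epsilon$-optimal feasible point can be found with $O(\sqrt{\beta\Omega/\epsilon})$ FO calls and $O(n\log^2(n\beta\Omega/\epsilon))$ LOO calls.
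\end{theorem}

\begin{remark}[auxiliary computation]
Algorithm \ref{alg:main} solves at most $2JN+2$ convex programs, a number polynomial in $k$ and $1/\eta$. By uniqueness and symmetry, the optimal $B$ in Definition \ref{def:W} is the identity on the orthogonal complement of $\{\hat v:v\in P\}$. The corresponding component of $y$ is explicit. Each multiplier program therefore reduces to one with a matrix of order at most $|P|\leq J$.
\end{remark}

\section{Complementarity-based Bounds}\label{sec:comp}
We now replace $n$ by the effective dimension. For this we restart Algorithm \ref{alg:main} each time the error is halved, which keeps $\rho$ constant.

\begin{theorem}\label{thm:local}
For every instance of Problem \eqref{eq:prob}, a deterministic algorithm finds $x\in\mK$ with $f(x)-f^*\leq\epsilon$ within the following bounds.
\begin{enumerate}
\item[(a)] Given an integer $k\geq k_\epsilon$: $O(\sqrt Q)$ FO calls and $O(k\log^3Q)$ LOO calls.
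\item[(b)] Given no information on $k_\epsilon$: $O(\sqrt Q\log(2k_\epsilon))$ FO calls and $O(k_\epsilon\log^3Q)$ LOO calls.
\item[(c)] Given no information on $k_\epsilon$, but given $\alpha\in(0,\beta]$ such that $f(x)-f^*\geq\frac\alpha2\dist(x,\mX^*)^2$ on $\mK$: $O(\sqrt{\beta/\alpha}\,\log Q)$ FO calls and $O(k_\epsilon\log^3Q)$ LOO calls.
\end{enumerate}
\end{theorem}
\begin{proof}
Normalize, and obtain a point with error at most $1/2$ as in Theorem \ref{thm:main}. For $H=1/2,1/4,\dots$, as long as $H>\epsilon$, run Algorithm \ref{alg:main} from the current point with $\eta=H/48$. By Theorem \ref{thm:run}, any returned point has error at most $H/2$. There are at most $\log Q$ such phases.

We claim that \eqref{eq:cond} holds whenever the integer parameter $k'$ of the run satisfies $k'\geq96^2k(H)$. Take $\mL$ from Definition \ref{def:dim} and $x^*\in\mL\cap\mX^*$. If $v\in\mK$ has $\Delta(v)>H$, then $x^*+\frac H{\Delta(v)}(v-x^*)\in\mC_H$. So for all $v\in\mK$,
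\[
\dist(v,\mL)\leq\sqrt{k(H)/H}\;\max\{H,\Delta(v)\}.
\]
Therefore $2\sqrt{H/k'}\dist(v,\mL)\leq\frac1{48}\max\{H,\Delta(v)\}\leq\Delta(v)+\eta$, as claimed.

For (a), use $k'=96^2k$ and $R=1$. No run fails. A phase makes $O(H^{-1/2})$ FO calls, and these sum to $O(\sqrt Q)$. Each phase makes $O(k\log^2Q)$ LOO calls.

For (b), start with $k'=1$. After a failure, double $k'$ and repeat the phase, and carry $k'$ over to later phases. By the claim, $k'$ never exceeds $2\cdot96^2k_\epsilon$. There are thus $O(\log(2k_\epsilon))$ failed runs, each with $O(\sqrt Q)$ FO calls. Their LOO counts form a geometric sum bounded by $O(k_\epsilon\log^2Q)$. The successful runs are counted as in (a).

For (c), proceed as in (b), but take $R=\min\{1,\sqrt{2H\beta/\alpha}\}$ in normalized units. Every run now has $T=O(\sqrt{\beta/\alpha})$. Since $k_\epsilon\leq\lceil Q\rceil$, there are $O(\log Q)$ runs in total.
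\end{proof}

Combining Theorem \ref{thm:local} with Lemma \ref{lem:comp} gives the following.
\begin{corollary}\label{cor:comp}
Suppose Definition \ref{def:comp} holds with known $r$ and $\delta$. Then accuracy $\epsilon$ is reached with $O(\sqrt Q)$ FO calls and
\[
O\Big(\big(1+r+\tfrac{\beta D}\delta\big)\log^3Q\Big)\qquad\text{or}\qquad O\Big(\big(r^2+\tfrac\beta\delta\big)\log^3Q\Big)
\]
LOO calls, for polytopes and for the two matrix domains respectively. If $r$ and $\delta$ are unknown, the same LOO bounds hold for all admissible pairs $(r,\delta)$ simultaneously, with $O(\sqrt Q\log(2k_\epsilon))$ FO calls.
\end{corollary}
For matrix domains, each LOO call computes one extreme eigenvector or singular pair. We have $k_\epsilon=O(\min\{r^2,Q\}+\beta/\delta)$ and $\min\{r^2,Q\}\leq r\sqrt Q$. Thus, apart from logarithms and the term $\beta/\delta$, the method computes no more such vectors than are contained in the $\sqrt Q$ rank-$r$ decompositions of \cite{Garber25}.

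Finally, the effective dimension is a lower bound on the cost of one projection. The proof is in Appendix \ref{app:lower}.
\begin{theorem}\label{thm:lower}
For any instance, let $H>0$ and suppose $k=k(H)\geq16$. The cap $\mC_H$ contains a simplex $\mK'$ with $l=\lfloor k/8\rfloor$ vertices and centroid $p$, such that $\frac\beta2\|x-p\|^2>H/5$ for every convex combination $x$ of at most $l/2$ of its vertices.
\end{theorem}
Consider a method that starts at a vertex of $\mK'$, uses an LOO that returns vertices, and outputs a convex combination of the vertices it has seen. Take $H\geq\epsilon$ with $k(H)=k_\epsilon$. Such a method needs more than $l/2-1$ LOO calls to minimize $\frac\beta2\|x-p\|^2$ over $\mK'$ to accuracy $\epsilon/5$, even if it knows $p$. This is a lower bound for problems on subsets of the cap; the original instance itself may be easier.

\appendix
\section{Sliding Scheme Proofs}\label{app:slide}
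\begin{proof}[Proof of Theorem \ref{thm:slide}]
Fix a block $t$, use the local numbering $j=1,\dots,M$, and write $c=c_{t-1}$. Define
\[
\Phi_j=\min_{x\in\ball}\Big\{\ip{\Xi_j}x+\frac{w_j}2\|x-c\|^2\Big\},
\]
so that $\Phi_0=0$. The point $z_j$ minimizes $\ip{\Xi_{j-1}}x+\frac{w_j}2\|x-c\|^2$ over $\ball$. Also $w_j\geq\lambda/2$ and $w_j-w_{j-1}=\lambda/(2M)$. Hence, for $x\in\ball$,
\[
\ip{\Xi_{j-1}}x+\frac{w_j}2\|x-c\|^2\geq\Phi_{j-1}+\frac\lambda{4M}\|z_j-c\|^2+\frac\lambda4\|x-z_j\|^2.
\]
Add $\ip{G_j}x/N$ to both sides and minimize over $x$. This gives
\[
\Phi_j\geq\Phi_{j-1}+\frac\lambda{4M}\|z_j-c\|^2+\frac{\ip{G_j}{z_j}}N-\frac{\|G_j\|^2}{\lambda N^2}.
\]
Since $w_M=\lambda$ and $c_t$ attains $\Phi_M$, we also have
\[
\Phi_M\leq\ip{\Xi_M}u+\frac\lambda2\|u-c\|^2-\frac\lambda2\|u-c_t\|^2.
\]
Let $\tilde z$ be the average of the points in the block. Summing over $j$ and using Jensen's inequality,
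\begin{align}\label{eq:block}
\frac1N\sum_j\ip{G_j}{z_j-u}\leq\frac\lambda2\big(\|u-c\|^2-\|u-c_t\|^2\big)-\frac\lambda4\|\tilde z-c\|^2+\sum_j\frac{\|G_j\|^2}{\lambda N^2}.
\end{align}

Next, $A_t\bar z_t=A_{t-1}\bar z_{t-1}+a_t\tilde z$, so $\bar z_t-p_t=(a_t/A_t)(\tilde z-c)$. Moreover, $a_t^2/A_t\leq4/T^2=\lambda/2$. Smoothness at $p_t$, followed by convexity, gives
\[
A_tf(\bar z_t)\leq A_{t-1}f(\bar z_{t-1})+a_tf(u)+a_t\ip{\nabla f(p_t)}{\tilde z-u}+\frac\lambda4\|\tilde z-c\|^2.
\]
The third term on the right equals $\frac1N\sum_j\ip{G_j+g_j}{z_j-u}$. Substitute \eqref{eq:block} and sum over the blocks. The theorem follows from $A_T=1$, $c_0=0$ and $\lambda N\geq4m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}]
By John's theorem we may choose the Euclidean structure so that $|x|\leq\|x\|\leq\sqrt n\,|x|$. Then $f$ is also $\beta$-smooth for $\|\cdot\|$, and the dual norm satisfies $|g|_*\leq\sqrt n\,\|g\|$. The Euclidean diameter of $X$ is at most $D:=\sqrt{2n\Omega}$. Normalize so that $\beta=D=1$. Then $\Omega$ becomes $1/(2n)$, and the accuracy becomes $\epsilon'=\epsilon/(2n\beta\Omega)$, with the original $\beta,\Omega$ in this last formula.

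Let $V$ be the Bregman divergence of $\omega$. In Definition \ref{def:slide}, let $z_j$ minimize $\ip{\Xi_{j-1}}x+w_jV(x,c_{t-1})$ over $X$, and let $c_t$ minimize $\ip{\Xi_M}x+\lambda V(x,c_{t-1})$ over $X$. The preceding proof uses only smoothness, the bound $V(x,c)\geq\frac12|x-c|^2$, and the three-point inequality. The latter says that if $x'$ minimizes $\varphi(x)=\ip\Xi x+wV(x,c)$ over $X$, then $\varphi(x)\geq\varphi(x')+wV(x,x')$ on $X$. So Theorem \ref{thm:slide} holds for $u\in X$, with its last two terms replaced by
\[
\frac{8\Omega}{T^2}+\frac{\max_i|G_i|_*^2}{4m}.
\]
Take $T=\lceil\sqrt{8\Omega/\eta}\rceil$ and $m=\lceil n\rho^2/\eta\rceil$. Each of these terms is then at most $\eta$, so \eqref{eq:primal} still holds. Since $X\subseteq\ball$, the rest of the proof of Theorem \ref{thm:run} is unchanged. Initialize as in Theorem \ref{thm:main}, with $H=1$, $k=n$ and $\eta=\epsilon'/24$. As $n\leq1/\epsilon'$, we still have $\log N=O(\log(1/\eta))$, and the stated counts follow.
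\end{proof}

\section{The Low-Dimensional Case}\label{app:centroid}
The following is the joint localization method of \cite[Section 2]{HWP26}, which rests on the accuracy certificates of \cite{NOR10}. We use centroids in place of ellipsoids and claim no novelty for it.
\begin{lemma}\label{lem:centroid}
Accuracy $\epsilon$ can be reached with $O(n\log Q)$ calls to each oracle.
\end{lemma}
\begin{proof}
Normalize as in Section \ref{sec:slide}, and start with the region $\mY=\ball\times(\nabla f(0)+\ball)\subset\reals^{2n}$. At the centroid $u_t=(z_t,g_t)$ of the current region, let $v_t$ be the LOO answer for $g_t$, and put $e_t=(\nabla f(z_t)-g_t,\;z_t-v_t)$. If $e_t=0$, then $v_t$ is optimal. Otherwise keep the part of the region where $\ip{e_t}{u-u_t}\leq0$. Note that $|\ip{e_t}{u-u'}|\leq8$ for $u,u'\in\mY$.

Each cut leaves at most a fraction $1-1/e$ of the volume \cite{Grunbaum60}. After $O(n\log Q)$ cuts, the volume is less than $(\epsilon/8)^{2n}$ times that of $\mY$. For each $u\in\mY$, some cut has therefore removed a point of $u+\frac\epsilon8(\mY-u)$, and that cut satisfies $\ip{e_t}{u_t-u}\leq\epsilon$. By the minimax theorem, there are convex weights $\gamma_t$, computable from the cuts, such that
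\[
\sum_t\gamma_t\ip{e_t}{u_t-u}\leq\epsilon\qquad\forall u\in\mY.
\]
Let $\bar v=\sum_t\gamma_tv_t$ and $\bar z=\sum_t\gamma_tz_t$, and take $u=(x^*,\nabla f(\bar v))$. The left side equals
\[
\sum_t\gamma_t\big(\ip{\nabla f(z_t)}{z_t-x^*}+\ip{g_t}{x^*-v_t}\big)+\ip{\nabla f(\bar v)}{\bar v-\bar z}.
\]
By convexity and the choice of $v_t$, this is at least $(f(\bar z)-f^*)+(f(\bar v)-f(\bar z))=f(\bar v)-f^*$.
\end{proof}

\section{Proof of Lemma \ref{lem:comp}}\label{app:comp}
The choices $\mL=\reals^n$ and $\mL=\{x^*\}$ give the first claim. For the others, it suffices to find $\mL$ and $c$ with
\begin{align}\label{eq:quadcomp}
\dist(v,\mL)^2\leq c\,\Delta(v)\qquad\forall v\in\mK.
\end{align}
Indeed, such an $\mL$ contains $\mX^*$, and then $k(H)\leq\max\{\dim\mL,\lceil\beta c\rceil\}$ for all $H$. The left side of \eqref{eq:quadcomp} is convex and the right side is affine, so we need only check extreme points.

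For a polytope, let $\mL$ be the affine hull of $\mF$. Every vertex satisfies $\dist(v,\mL)\leq\min\{D,\Delta(v)/\delta\}$, so $c=D/\delta$ works.

For the spectrahedron, let $\Pi$ project onto the span of the $r$ bottom eigenvectors of $g^*$. Let $\mL$ consist of the symmetric matrices $Z$ with $Z=\Pi Z\Pi$. For a unit vector $u$,
\[
\dist(uu^\top,\mL)^2=1-\|\Pi u\|^4\leq2(1-\|\Pi u\|^2)\leq2\Delta(uu^\top)/\delta.
\]

For the nuclear norm ball, let $\Pi_1$ and $\Pi_2$ project onto the spans of the $r$ leading left and right singular vectors of $g^*$. Let $\mL=\{Z:Z=\Pi_1Z\Pi_2\}$. Let $u,w$ be unit vectors with coordinates $u_i,w_i$ in the singular bases. Then
\[
\Delta(uw^\top)\geq\sigma_1-\tfrac12\sum_i\sigma_i(u_i^2+w_i^2)\geq\tfrac\delta2\big(2-\|\Pi_1u\|^2-\|\Pi_2w\|^2\big).
\]
The last parenthesis is at least $1-\|\Pi_1u\|^2\|\Pi_2w\|^2=\dist(uw^\top,\mL)^2$. In both matrix cases, $c=2/\delta$ works and $\dim\mL\leq r^2$. \qed

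\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use the restricted invertibility theorem of Spielman and Srivastava \cite{SS12} in the following form. For a nonzero $k\times k$ matrix $A$, there is a set $I$ of $\lfloor\|A\|_F^2/(4\|A\|_2^2)\rfloor$ coordinates such that $\|A\xi\|^2\geq\frac{\|A\|_F^2}{4k}\|\xi\|^2$ for all $\xi$ supported on $I$. Here $\|A\|_2$ is the spectral norm.

Fix $x^*\in\mX^*$ and put $\varrho^2=(k-1)H/\beta$. By the minimality of $k$, every linear subspace of dimension at most $k-1$ is at distance more than $\varrho$ from some point of $\mC_H-x^*$. Choose $u_1,\dots,u_k\in\mC_H-x^*$ spanning a parallelepiped of maximum $k$-dimensional volume. This volume is positive. By maximality, each $u_i$ is at distance more than $\varrho$ from the span of the others.

Let $Z$ be the matrix with columns $u_i$. The diagonal entries of $(Z^\top Z)^{-1}$ are the inverse squares of these distances, so its trace is below $k/\varrho^2$. At least $k/2$ of its eigenvalues are therefore at most $2/\varrho^2$. Thus $Z^\top Z\succeq\frac{\varrho^2}2\Pi$ for an orthogonal projection $\Pi$ of rank at least $k/2$. Restricted invertibility, applied to $\Pi$, gives a set $I$ of $l=\lfloor k/8\rfloor$ coordinates such that
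\[
\|Z\xi\|^2\geq\frac{\varrho^2}{16}\|\xi\|^2\qquad\text{for all $\xi$ supported on $I$}.
\]

Let $\mK'=\conv\{x^*+u_i:i\in I\}$, with centroid $p$. Suppose $x$ has barycentric coordinates $\gamma$ with at most $l/2$ nonzero entries. Then $x-p=Z\xi$, where $\xi_i=\gamma_i-1/l$ on $I$ and $\|\xi\|^2=\|\gamma\|^2-1/l\geq1/l$. Consequently,
\[
\frac\beta2\|x-p\|^2\geq\frac{\beta\varrho^2}{32\,l}\geq\frac{(k-1)H}{4k}>\frac H5.\tag*{\qed}
\]

\end{document}
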